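# OPTIMIZING MATRIX STABILITY WITH A TRACE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Key words:** eigenvalue optimization, spectral abscissa, sharp minimum, Jordan form, power sums

**AMS 2020 Subject Classification:** Primary: 15A42, 90C31. Secondary: 15A21, 90C30.

**Abstract**

Burke, Lewis and Overton exhibited an affine family of $n\times n$ complex matrices on which the spectral abscissa is least at a single Jordan block. They proved that every sufficiently close affine family has a sharp local minimizer with the same Jordan structure. We give a short, self-contained proof. The implicit function theorem, applied to traces of powers, locates the minimizer. A one-line inequality for complex numbers, summed over the eigenvalues, shows that it is sharp. Neither nonsmooth analysis nor Arnold's normal form is needed. The growth constant and the neighbourhood we obtain are uniform over all sufficiently small perturbations.

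## 1 Introduction

The asymptotic growth rate of the system $u'=Xu$ is governed by the *spectral abscissa* $\alpha(X)$, the maximum of $\operatorname{Re}\lambda$ over the eigenvalues $\lambda$ of $X$. Tuning parameters in $X$ to make $\alpha(X)$ small often forces eigenvalues to coalesce.

Take, for example, the matrix
$$\begin{pmatrix}-x&1\\ x&0\end{pmatrix}$$
with $x$ small and real. Its spectral abscissa equals $|x|/2$ for $x<0$ and is about $\sqrt{x}$ for $x>0$. The minimum occurs at a Jordan block, and it is *sharp*: the function grows at least linearly away from it. The function is not Lipschitz there, however, so it is not obvious that the minimum survives a small change in the data.

Burke, Lewis and Overton [3] studied an $n\times n$ version of this family, with $n-1$ complex parameters. Their main theorem [3, Theorem 5.3] says that every sufficiently close affine family meets the set of single-block matrices at exactly one small parameter value, and that this value is a sharp local minimizer of $\alpha$. Our purpose is to prove that theorem by elementary means.

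The proof in [3] rests on three substantial results:

- Arnold's normal form for matrices depending on parameters [1];
- the subdifferential formula and regularity theorem for $\alpha$ of Burke and Overton [7], which builds on their theory for polynomials [8] (see also Levantovskii [9]);
- a chain rule for non-Lipschitz functions [10].

Later work extended persistence to several active eigenvalues under nondegeneracy conditions [4], and rederived the subdifferential formula in greater generality, again through Arnold's form and a nonsmooth chain rule [2]. The main simplification known to us is [5], where the Gauss–Lucas theorem shortens the first-order analysis of the abscissa of a polynomial. On that route one must still transfer the first-order information to matrices and show that the resulting optimality condition survives perturbation.

We replace all the variational analysis by the observation that, for $\lambda=u+iv$ in the unit disc and $k\ge2$,
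$$|\lambda|^k+\operatorname{Re}(\lambda^2+2\lambda)\le 2u(1+u).$$
Summed over the eigenvalues of a matrix $Y$, this bounds $\alpha(Y)$ from below in terms of $\operatorname{tr}Y^k$ and $\operatorname{tr}(Y^2+2Y)$. On the family of [3], the traces $\operatorname{tr}Y^k$ recover the parameters to first order, while $\operatorname{tr}(Y^2+2Y)$ vanishes to first order. Traces of powers are polynomials in the entries, so perturbing the family introduces only small errors.

The closest precedent for this use of traces is the work of Burke and Overton [6]. They showed that if an analytic curve $J+tB+O(t^2)$ through the nilpotent Jordan block $J$ is stable for small $t>0$, then $\operatorname{Re}\operatorname{tr}B\le0$, the number $\operatorname{tr}JB$ is real and nonpositive, and $\operatorname{tr}J^kB=0$ for $k\ge2$. Our inequality does the job of these conditions, but applies to individual matrices rather than to curves. It also adapts a classical device: when the roots of a polynomial are real, the sum of their squares controls them all.

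Section 2 describes the example. Section 3 finds the perturbed Jordan block. As in [3] this is a transversality argument, but we carry it out on explicit equations. Section 4 proves the trace inequality, and Section 5 deduces the theorem, with the additional conclusion that the neighbourhood and growth constant are uniform. We do not reprove the subdifferential formula of [7] or the more general results of [4].

## 2 The basic example

Fix $n\ge2$. Let $\mathbf M^n$ be the space of $n\times n$ complex matrices, and give $\mathbf C^{n-1}$ the norm $\|x\|=\max_k|x_k|$. Linear maps need only be linear over $\mathbf R$, and derivatives are taken in the real sense. The family of [3] is $x\mapsto J+A_0x$, where
$$J=\begin{pmatrix}0&1&&\\ &0&\ddots&\\ &&\ddots&1\\ &&&0\end{pmatrix},\qquad
A_0x=\begin{pmatrix}-x_1&0&\cdots&0\\ x_1&0&\cdots&0\\ \vdots&\vdots&&\vdots\\ x_{n-1}&0&\cdots&0\end{pmatrix}\quad(x\in\mathbf C^{n-1}).$$
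Left multiplication by $J^k$ moves each row up by $k$ places, so
$$\operatorname{tr}(A_0x)=-x_1,\qquad \operatorname{tr}(J^kA_0x)=x_k\quad(k=1,\dots,n-1).\tag{2.1}$$

The main theorem needs nothing about $A_0$ beyond (2.1). For completeness we also give a short proof of the global statement [3, Theorem 2.1], which is not used later.

**Theorem 2.2 (Global minimum)** *If $x\in\mathbf C^{n-1}$ and $\alpha(J+A_0x)\le0$, then $x=0$.*

**Proof** Let $Y=J+A_0x$ have eigenvalues $\lambda_1,\dots,\lambda_n$. Their sum is $s=-x_1$, and $\operatorname{tr}Y^2=x_1^2+2x_1=s^2-2s$. The numbers $\mu_j=s-\lambda_j$ are sums of eigenvalues, so they have nonpositive real parts, and
$$2s=s^2-\operatorname{tr}Y^2=\sum_j\lambda_j\mu_j.$$
Multiplying by the conjugate of $s=\lambda_j+\mu_j$ and taking real parts gives
$$2|s|^2=\sum_j\left(|\lambda_j|^2\operatorname{Re}\mu_j+|\mu_j|^2\operatorname{Re}\lambda_j\right)\le0.$$
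Hence $s=0$, which forces every $\lambda_j$ to be purely imaginary. Since also $\sum_j\lambda_j^2=s^2-2s=0$, all the eigenvalues vanish, so $Y^n=0$. The standard basis vectors satisfy $Ye_k=e_{k-1}$ for $k\ge2$. Therefore the first column of $Y$ is $Ye_1=Y^ne_n=0$, and $x=0$. ∎

## 3 The Jordan manifold

Following [3], we write $\mathcal M$ for the *Jordan manifold*: the set of matrices similar to $J+\delta I$ for some $\delta\in\mathbf C$. We use it only as a set.

Recall two standard facts. By Newton's identities, a matrix $X\in\mathbf M^n$ is nilpotent exactly when $\operatorname{tr}X^k=0$ for $k=1,\dots,n$. Also, the derivative of $X\mapsto\operatorname{tr}X^k$ in the direction $H$ is $k\operatorname{tr}(X^{k-1}H)$.

From now on, $D$ is a matrix in $\mathbf M^n$ and $A:\mathbf C^{n-1}\to\mathbf M^n$ is a linear map.

**Proposition 3.1 (The block persists)** *Let $r>0$ be sufficiently small. For all $(D,A)$ sufficiently close to $(J,A_0)$, exactly one point $\bar x$ with $\|\bar x\|<r$ satisfies $D+A\bar x\in\mathcal M$. Both $\bar x$ and the eigenvalue $\bar\delta$ of $D+A\bar x$ tend to $0$ as $(D,A)\to(J,A_0)$.*

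**Proof** The matrix $D+Ax-\delta I$ is nilpotent exactly when
$$\operatorname{tr}\left((D+Ax-\delta I)^k\right)=0\qquad(k=1,\dots,n).\tag{3.2}$$
Regard these as $n$ equations in the unknown $(x,\delta)\in\mathbf C^n$. For $(D,A)=(J,A_0)$ the origin is a solution, and by (2.1) the derivative of the left-hand sides there is
$$(x,\delta)\mapsto(-x_1-n\delta,\ 2x_1,\ 3x_2,\ \dots,\ nx_{n-1}).$$
This map is invertible. By the implicit function theorem, there is a neighbourhood $U$ of the origin in which (3.2) has exactly one solution $(\bar x,\bar\delta)$ for each $(D,A)$ near $(J,A_0)$. This solution tends to $0$ as $(D,A)\to(J,A_0)$.

The nilpotent matrix $N=D+A\bar x-\bar\delta I$ is then close to $J$, so $N^{n-1}\ne0$. Thus $N$ is similar to $J$, and $D+A\bar x\in\mathcal M$.

Conversely, if $D+Ax\in\mathcal M$, then the pair $(x,\operatorname{tr}(D+Ax)/n)$ solves (3.2). For small $r$ and $(D,A)$ near $(J,A_0)$, this pair lies in $U$ whenever $\|x\|<r$. Hence $x=\bar x$. ∎

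## 4 Traces and sharp minima

A point $\bar x$ is a *sharp local minimizer* of a real function $f$ if, for some $\kappa>0$,
$$f(x)\ge f(\bar x)+\kappa\|x-\bar x\|\quad\text{for all }x\text{ near }\bar x.$$
The choice of norm affects only $\kappa$. The following lemma supplies the lower bound on $\alpha$ that we need.

**Lemma 4.1 (Trace inequality)** *If every eigenvalue of $Y\in\mathbf M^n$ has modulus at most $1/2$, then for every integer $k\ge2$,*
$$|\operatorname{tr}Y^k|+\operatorname{Re}\operatorname{tr}(Y^2+2Y)\le2n\,\alpha(Y)\,(1+\alpha(Y)).$$

**Proof** Each eigenvalue $\lambda=u+iv$ satisfies
$$|\lambda|^k+\operatorname{Re}(\lambda^2+2\lambda)\le(u^2+v^2)+(u^2-v^2+2u)=2u(1+u).$$
The right-hand side is at most $2\alpha(Y)(1+\alpha(Y))$, because $-1/2\le u\le\alpha(Y)$ and $t(1+t)$ is increasing for $t\ge-1/2$. Sum over the eigenvalues, with multiplicity, and use the triangle inequality. ∎

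## 5 Perturbation

We can now prove [3, Theorem 5.3], in a uniform form.

**Theorem 5.1 (Perturbation)** *Let $n\ge2$ and $0<\kappa<1/n$. There is an $r>0$ such that the following holds for all $(D,A)$ sufficiently close to $(J,A_0)$. Exactly one point $\bar x\in\mathbf C^{n-1}$ with $\|\bar x\|<r$ satisfies $D+A\bar x\in\mathcal M$, and*
$$\alpha(D+Ax)\ge\alpha(D+A\bar x)+\kappa\|x-\bar x\|\qquad\text{whenever }\|x\|<r.$$
*In particular, $\bar x$ is a sharp local minimizer of $x\mapsto\alpha(D+Ax)$.*

**Proof** Choose $\varepsilon\in(0,1/2)$ with $1-2\varepsilon\ge n\kappa(1+\varepsilon)$. Proposition 3.1 provides the unique point $\bar x$ and the eigenvalue $\bar\delta$. For $\|x\|<r$, put
$$z=x-\bar x,\qquad N=D+A\bar x-\bar\delta I,\qquad Y=N+Az=D+Ax-\bar\delta I.$$
Then $\alpha(Y)=\alpha(D+Ax)-\alpha(D+A\bar x)$, so we must show that $\alpha(Y)\ge\kappa\|z\|$.

By taking first $r$ small and then $(D,A)$ close to $(J,A_0)$, we make $(N,A,z)$ as close as we please to $(J,A_0,0)$, uniformly for $\|x\|<r$. By continuity we may therefore assume the following.

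(i) Every eigenvalue of $Y$ has modulus at most $\varepsilon$.

(ii) For $1\le k\le n$ and $0\le t\le1$, the linear maps
$$w\mapsto k\operatorname{tr}\left((N+tAz)^{k-1}Aw\right)\qquad\text{and}\qquad w\mapsto k\operatorname{tr}\left(J^{k-1}A_0w\right)$$
differ by at most $\varepsilon$ in operator norm.

Since $N$ is nilpotent, $\operatorname{tr}N^k=0$, and so
$$\operatorname{tr}Y^k=\int_0^1k\operatorname{tr}\left((N+tAz)^{k-1}Az\right)dt.$$
Hence (ii) and (2.1) give
$$|\operatorname{tr}Y+z_1|\le\varepsilon\|z\|,\qquad|\operatorname{tr}Y^k-kz_{k-1}|\le\varepsilon\|z\|\quad(k=2,\dots,n).$$
Now choose $k\in\{2,\dots,n\}$ with $|z_{k-1}|=\|z\|$. Then
$$|\operatorname{tr}Y^k|\ge(2-\varepsilon)\|z\|\qquad\text{and}\qquad|\operatorname{tr}(Y^2+2Y)|\le3\varepsilon\|z\|,$$
the second because the terms $2z_1$ and $-2z_1$ cancel. Lemma 4.1 applies by (i), and yields
$$(2-4\varepsilon)\|z\|\le2n\,\alpha(Y)\,(1+\alpha(Y)).$$
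Finally, (i) gives $0<1+\alpha(Y)\le1+\varepsilon$, so
$$\alpha(Y)\ge\frac{1-2\varepsilon}{n(1+\varepsilon)}\,\|z\|\ge\kappa\|z\|.\qquad∎$$

No constant $\kappa>1/n$ is possible, even for the unperturbed family. To see this, take a small $a>0$ and put $b=na-\binom n2a^2>0$. Every root of
$$(\lambda-a)^{n-2}\left((\lambda-a)^2+b\right)=\lambda^n-na\lambda^{n-1}+na\lambda^{n-2}+\cdots$$
has real part $a$, and the omitted coefficients are $O(a^2)$. The companion matrix $J+A_0x$ has characteristic polynomial $\lambda^n+x_1\lambda^{n-1}-\sum_{k=1}^{n-1}x_k\lambda^{n-1-k}$. The two polynomials therefore agree for some $x$ with $x_1=-na$ and all other coordinates $O(a^2)$. For small $a$, this point satisfies $\alpha(J+A_0x)=a=\|x\|/n$.

## References

[1] V.I. Arnold. On matrices depending on parameters. *Russian Mathematical Surveys*, 26:29–43, 1971.

[2] J.V. Burke and J. Eaton. Variational analysis of convexly generated spectral max functions. arXiv:1511.03687, 2015.

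[3] J.V. Burke, A.S. Lewis, and M.L. Overton. Optimizing matrix stability. *Proceedings of the American Mathematical Society*, 129:1635–1642, 2001. Theorem numbers refer to the preprint of September 28, 1999.

[4] J.V. Burke, A.S. Lewis, and M.L. Overton. Optimal stability and eigenvalue multiplicity. *Foundations of Computational Mathematics*, 1:205–225, 2001.

[5] J.V. Burke, A.S. Lewis, and M.L. Overton. Variational analysis of the abscissa mapping for polynomials via the Gauss–Lucas theorem. *Journal of Global Optimization*, 28:259–268, 2004.

[6] J.V. Burke and M.L. Overton. Stable perturbations of nonsymmetric matrices. *Linear Algebra and its Applications*, 171:249–273, 1992.

[7] J.V. Burke and M.L. Overton. Variational analysis of non-Lipschitz spectral functions. *Mathematical Programming*, 90:317–351, 2001.

[8] J.V. Burke and M.L. Overton. Variational analysis of the abscissa mapping for polynomials. *SIAM Journal on Control and Optimization*, 39:1651–1676, 2001.

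[9] L.V. Levantovskii. The boundary of a set of stable matrices. *Russian Mathematical Surveys*, 35:249–250, 1980.

[10] R.T. Rockafellar and R.J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.
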